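# Policy Tree Search With Guarantees for Proofs and Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two sampling algorithms for policy-guided search in AND/OR trees, where a solution is a proof or a winning strategy rather than a path. Their guarantees depend on $v_n$, the probability that the policy wins against a *best-responding opponent* when proofs are limited to $n$ nodes. This can be exponentially larger than the probability of sampling a complete proof. For any $\varepsilon\in(0,1]$, the first algorithm finds a proof in $n^{O(1/\varepsilon)}/v_n^{1+\varepsilon}$ expected expansions. The second takes $n^{\frac12\log_2 n-\log_2\log_2 n+O(1)}/v_n$ expected expansions, and we prove a *lower bound* for all algorithms that matches it up to the $O(1)$ term. Neither algorithm needs to know $n$, $v_n$ or the shape of a proof. As a consequence, we obtain a universal restarting strategy for recursive Las Vegas programs that is polynomially competitive with the best strategy tuned separately for every recursive call.

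## 1 Introduction

Orseau et al. (2018) showed that the time of a tree search can be bounded by the quality of the policy that guides it. If the policy reaches a goal state within $d$ steps with probability $\pi_d^+$, their LubyTS algorithm takes $d/\pi_d^+$ expected expansions, up to a logarithmic factor. Later work added heuristics (Orseau and Lelis, 2021), rerooting (Orseau et al., 2024) and language-model policies (Pendurkar and Sharon, 2026). Scaman (2023) refined the underlying restart bound of Luby et al. (1993). In all these results a solution is a single trajectory.

In theorem proving and in games, a solution is a tree: every subgoal of a tactic must be proved, and every reply of the opponent must be answered. Many search algorithms exist for such problems (Allis et al., 1994; Lample et al., 2022; Jain et al., 2026), but we know of no counterpart of the LubyTS guarantee for them. Sonoda et al. (2026) bound the amount of data needed to learn a prover, and take the completeness of the search as an assumption.

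In this paper we measure a policy by a worst-case winning probability $v_n$, which equals $\pi_n^+$ on single-agent problems. Our first algorithm, RouletteTS, is polynomial in the proof size $n$ and almost linear in $1/v_n$. Our second algorithm, RaceTS, is exactly linear in $1/v_n$, with a factor $n^{O(1)}\Phi(n)$, where
$$\Phi(n):=n^{\frac12\log n-\log\log n}$$
and logarithms are in base 2. We prove that every algorithm must pay $\Phi(n)/n^{O(1)}$ on some problems. This determines the optimal factor up to a polynomial. It also shows that AND/OR search is harder than single-agent search, where a factor polynomial in $n$ suffices.

The algorithms build on three known ideas. Roulette and splitting come from Monte Carlo simulation (Kahn and Harris, 1951). Trying both subproblems with a reduced budget, and giving the full budget to the one that remains, is a deterministic technique of Ehrenfeucht and Haussler (1989) and Beame and Pitassi (1996). Retrying one task until a second success at another is the device behind the knowledge extractor of Attema and Fehr (2022).

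That extractor is the closest earlier result we know. Read as a search algorithm, it has a guarantee of the form $\mathrm{poly}(n)/v$ for trees whose shape is fixed in advance. Here the shape is unknown and a wrong action may lead into an infinite subtree. Our lower bound shows that no guarantee of that form is then possible.

## 2 Notation and background

A problem is a possibly infinite tree of *goals* with root $g_0$. Each goal $g$ has a finite nonempty set of actions, and the *policy* gives a distribution $\pi(\cdot|g)$ on this set. An *expansion* applies one action to a goal and returns a finite list of *subgoals*. The action is *closing* if the list is empty. An invalid action is modelled by a subgoal that cannot be proved.

A *proof* of $g$ is a finite tree made of one action at $g$ and a proof of each of its subgoals. Its *size* is its number of goals. In a game, the subgoals of a move are the positions after the opponent's replies, and a proof is a winning strategy.

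A search algorithm may expand any goal generated so far. It has access to the policy, and otherwise learns about the problem only through the lists it receives. Goals are identified only by their paths from the root. We write $N(\mathrm{TS})$ for the number of expansions that an algorithm TS makes until it has found a proof of $g_0$. Repeated expansions are counted each time.

Define $v_0(g):=0$. For $n\ge1$, let $v_n(g,a):=1$ if $a$ is closing, and
$$v_n(g):=\sum_a\pi(a|g)\,v_n(g,a),\qquad v_n(g,a):=\max_{n_1+\dots+n_m=n-1}\ \min_i\ v_{n_i}(g_i)\tag{1}$$
if $a$ has subgoals $g_1,\dots,g_m$. These values are nondecreasing in $n$. We write $v_n:=v_n(g_0)$.

Equation (1) describes a game. The prover samples an action from $\pi$ and divides the remaining size among the subgoals. The opponent then chooses the subgoal from which play continues. The prover wins on sampling a closing action. Two cases are useful to keep in mind:

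- If every action has at most one subgoal, then $v_n=\pi_n^+$.
- If no proof has more than $n$ goals, then $v_n$ is the ordinary probability that $\pi$ wins against a best-responding opponent.

In Sections 4 and 5 we assume that actions have at most two subgoals. An action with $m>2$ subgoals can be simulated with $m-2$ auxiliary goals of one action each. By induction on (1), the new values satisfy $v'_{2n-1}\ge v_n$. The upper bounds therefore hold in general with $n$ replaced by $2n$ outside of $v_n$.

In the pseudocode, every call uses fresh randomness. When a call returns `true`, a proof can be assembled from its successful subcalls.

## 3 Time sharing: policy-guided enumeration

We begin with two direct reductions to the single-agent case, both of which fail.

The first writes a proof as one long sequence of actions. Take a complete binary tree of goals with $L$ leaves and one action per internal goal. At each leaf the policy picks a closing action with probability $1/2$, and an invalid one otherwise. Then $v_{2L-1}=1/2$, but a sampled sequence is a proof with probability $2^{-L}$.

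The second runs a separate universal restarting sequence at every goal. Such a sequence wastes a constant fraction of its time before its first sufficiently long run. The losses multiply, so even a chain of goals with one action each takes time exponential in its length.

Enumeration does extend, by the time-sharing argument of Levin (1973). At each goal, let $t_a$ count the expansions spent so far on action $a$ and below it. Give the next expansion to an action that minimizes $(t_a+1)/\pi(a|g)$. An action uses its first expansion to generate its subgoals, and passes each later one to its first unproved subgoal. Call this algorithm ShareTS.

**Theorem 1.** For a proof $Q$ of $g_0$ and a goal $g\in Q$, let $\pi_Q(g)$ be the product of the probabilities of the actions of $Q$ from $g_0$ to $g$, including the action at $g$. Then
$$N(\mathrm{ShareTS})\le\min_Q\sum_{g\in Q}\frac1{\pi_Q(g)}.$$

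*Proof.* When action $a$ receives its $t$-th expansion, the selection rule ensures that $t_b\le t\,\pi(b|g)/\pi(a|g)$ for all actions $b$. So $g$ has received at most $t/\pi(a|g)$ expansions. If the subgoals of $a$ need at most $C_1,\dots,C_m$ expansions, then $g$ needs at most $(1+\sum_iC_i)/\pi(a|g)$. Unrolling this recursion over $Q$ gives the bound. ∎

This bound takes no advantage of having many proofs. Suppose the policy is uniform over $M$ actions and every sequence of $d$ actions is a solution. Then $v_d=1$, yet ShareTS makes at least $M^{d-1}$ expansions. We therefore turn to sampling.

## 4 Roulette tree search: sampling with a polynomial price in size

Of two subgoals, at least one takes at most half of the proof, but the searcher does not know which. RouletteTS (Algorithm 1) tries both with increasing effort. Between two stages it gives up with a fixed probability, which keeps the expected cost small. Once a subgoal is proved, the other one is tried $w$ times, where $1/w$ is the probability of having survived so far. This last step thus makes at most one call on average, and no constant factor is lost along a long branch.

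**Algorithm 1:** Roulette tree search, with an integer parameter $k\ge1$.
```
def RouletteTS(k)
  for x := 1, 2, 4, ...
    if any of x^k calls to roulette(g0, x) succeeds: return true

def roulette(g, D)
  if D < 1: return false
  sample a ~ π(.|g) and expand it
  if a is closing: return true
  if a has one subgoal g1: return roulette(g1, D-1)
  for x := 1, 2, 4, ...                      # stage x
    if 4x > D: return false                  # budget test
    ok1 := any of x^k calls to roulette(g1, x) succeeds
    ok2 := any of x^k calls to roulette(g2, x) succeeds
    if ok1 or ok2
      g' := g2 if ok1 else g1
      return any of x^k calls to roulette(g', D-4x) succeeds
    with probability 1 - 2^(-k): return false    # roulette
```

**Theorem 2.** For all goals $g$ and integers $D,n\ge1$, the call `roulette`$(g,D)$ makes at most $D$ expansions in expectation, and succeeds with probability
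$$f(g,D)\ \ge\ \frac{v_n(g)}{n^{4k}}-\frac1{D^k}.$$

*Proof.* For an action with two subgoals, let $X\le\infty$ be the first stage at which `ok1` or `ok2` would hold if the budget test and the roulette were removed from the current call. The roulette is independent of $X$, and it lets the call reach stage $x$ with probability $x^{-k}$.

We prove the cost bound by induction on $D$. It is immediate for actions with fewer than two subgoals. With two subgoals, the expected cost is at most
$$1+\sum_{x\le D/4}\Big(2x\Pr(X\ge x)+(D-4x)\Pr(X=x)\Big),$$
where $x$ ranges over powers of 2. This is at most $D$, because $1+\sum_{x\le y}2x<4y$ for every power of two $y$.

We prove the probability bound by induction on $n$, for all $g$ and $D$. The bound is affine in $v_n(g)$, so it suffices to prove it conditionally on the sampled action $a$, with $v:=v_n(g,a)$ in place of $v_n(g)$. We may assume that
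$$\Delta:=v/n^{4k}-D^{-k}>0 .$$
Let $\zeta:=n^4v^{-1/k}$, so that $\Delta=\zeta^{-k}-D^{-k}$ and $n^4\le\zeta<D$.

A closing action always succeeds. If $a$ has one subgoal, then $D>n\ge2$, so $\frac{D}{D-1}\le\frac n{n-1}$. The success probability is then at least
$$\frac v{(n-1)^{4k}}-\frac1{(D-1)^k}\ \ge\ \Big(\frac n{n-1}\Big)^{4k}\Delta\ \ge\ \Delta .$$

Now suppose that $a$ has two subgoals. Take an optimal split in (1), and name the subgoals so that $1\le n_1\le n_2$. Set
$$t:=n_1/n\le\tfrac12,\qquad \gamma:=1-(1-t)^4 .$$
By concavity, $\gamma\ge15t/8\ge15t^4$. Let $G$ be the event $4X\le\gamma\zeta$.

First we show that $G$ is likely. The induction hypothesis gives $f(g_1,x)\ge(t^4\zeta)^{-k}-x^{-k}$. Hence, for every power of two $x$,
$$\Pr(X>x)\le\exp\big(1-(x/(t^4\zeta))^k\big).$$
Since $t^4\zeta=n_1^4v^{-1/k}\ge1$, we have $\gamma\zeta/4\ge1$. Let $x$ be the largest power of 2 that is at most $\gamma\zeta/4$. Then $x/(t^4\zeta)\ge\gamma/(8t^4)\ge1$. Using $e^{1-u}\le1/u$,
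$$1-\Pr(G)\ \le\ \frac{8t^4}\gamma\ \le\ \frac{2t^2}\gamma\ \le\ 2\Big(\frac8{15}\Big)^2\gamma\ \le\ \frac{3\gamma}4 .\tag{2}$$

Secondly, condition on the outcomes of the stages up to $X$, and suppose that $G$ holds. The budget tests are passed, and $D-4X\ge(1-\gamma)D>0$. Also $n_1^4\le n_2^4\le(1-\gamma)n^4$. So whichever subgoal is $g'$, the induction hypothesis gives
$$p:=f(g',D-4X)\ \ge\ (1-\gamma)^{-k}\Delta\ \ge\ \frac\Delta{1-\gamma}.$$
Moreover $w:=X^k\le(\gamma/4)^k\zeta^k\le\gamma/(4\Delta)$. Since $(1-p)^w\le1/(1+wp)$, the call survives the roulette and then succeeds with probability
$$\frac{1-(1-p)^w}{w}\ \ge\ \frac1{w+1/p}\ \ge\ \frac{\Delta}{1-3\gamma/4}.$$
Multiplying by $\Pr(G)$ and using (2) gives a success probability of at least $\Delta$. ∎

The guarantee for the whole search follows by doubling.

**Theorem 3.** For every problem, policy and integer $k\ge1$,
$$\mathbb E[N(\mathrm{RouletteTS}(k))]\ \le\ \inf_{n\ge1}\ \frac{4\,(4n^4)^{k+1}}{v_n^{\,1+1/k}} .$$

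*Proof.* Fix $n$ with $v_n>0$. Let $\zeta:=n^4v_n^{-1/k}$, and let $x_0$ be the power of 2 in $[\zeta,2\zeta)$. By Theorem 2, round $x$ of the outer loop costs at most $x^{k+1}$ in expectation, and fails with probability at most $\exp(1-(x/\zeta)^k)$.

The rounds up to $2x_0$ cost at most $\frac43(2x_0)^{k+1}$ in total. For $i\ge1$ and $u:=2^{ik}$, round $2^{i+1}x_0$ is reached with probability at most $e^{1-u}$, and then costs at most $u^2(2x_0)^{k+1}$. Since $\sum_{u=2,4,8,\dots}u^2e^{1-u}<2.4$, the total is less than $4(4\zeta)^{k+1}$. ∎

## 5 Race tree search: sampling with a linear price in probability

Theorem 3 loses a small power of $1/v_n$, which matters when $v_n$ is exponentially small. RaceTS (Algorithm 2) removes this loss. It *probes* the two subgoals with half of the size budget. If one of them is proved, it retries the other with the full budget until a new probe succeeds. A rare success thus buys a long series of retries, and again at most one retry is made on average.

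The expected cost is described by the series
$$F(s):=\sum_{j\ge0}\frac{4^j\,s^{j+1}}{(j+1)!\,2^{j(j+1)/2}},$$
which satisfies $F(0)=0$ and $F'(s)=1+4F(s/2)$.

**Algorithm 2:** Race tree search.
```
def RaceTS()
  repeat
    sample an integer s ≥ 1 with probability proportional to 1/(s² F(s))
    if race(g0, s): return true

def race(g, s)
  if s < 1: return false
  sample a ~ π(.|g) and expand it
  if a is closing: return true
  if a has one subgoal g1: return race(g1, s-1)
  # A probe calls race(g1, ⌊(s-1)/2⌋) and race(g2, ⌊(s-1)/2⌋).
  # It succeeds if at least one of the two calls does.
  if a first probe fails: return false
  g' := g2 if this probe proved g1 else g1
  repeat
    if race(g', s-1): return true
    if a new probe succeeds: return false
```

**Theorem 4.** The call `race`$(g,s)$ makes at most $F(s)$ expansions in expectation. For every $1\le n\le s$, it succeeds with probability at least $v_n(g)/n$.

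*Proof.* We use induction on $s$ and condition on the sampled action $a$. Since $F$ is increasing, integrating $F'$ over $[s-1,s]$ gives
$$F(s)\ge1+F(s-1)+4F\big(\tfrac{s-1}2\big).$$
Both claims follow directly if $a$ has fewer than two subgoals. Otherwise, let $q$ be the success probability of a probe.

The loop is entered with probability $q$, and then has at most $1/q$ iterations in expectation. On average the call therefore makes at most two probes and one call with budget $s-1$. The cost bound follows from the inequality above.

Suppose that $v:=v_n(g,a)>0$, and take an optimal split with $1\le n_1\le n_2$. Since $n_1\le\lfloor(s-1)/2\rfloor$, we have $q\ge v/n_1$. Whichever subgoal is $g'$, a call on it succeeds with some probability $p\ge v/n_2$. The loop then succeeds with probability $p/(1-(1-p)(1-q))\ge p/(p+q)$. So the whole call succeeds with probability at least
$$\frac1{1/q+n_2/v}\ \ge\ \frac v{n_1+n_2}\ \ge\ \frac vn .\qquad∎$$

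**Theorem 5.** For every problem, policy and $n\ge2$,
$$\mathbb E[N(\mathrm{RaceTS})]\ \le\ \frac{2n^3F(n)}{v_n}\ \le\ \frac{n^{O(1)}\,\Phi(n)}{v_n}.$$

*Proof.* Let $Z:=\sum_{s\ge1}1/(s^2F(s))$. By Theorem 4, a round of the outer loop costs at most $\sum_s1/(Zs^2)<2/Z$ in expectation. Considering only $s=n$, it succeeds with probability at least $v_n/(Zn^3F(n))$. The rounds are independent and identically distributed, so Wald's identity gives the first inequality. The second is Lemma 11 in Appendix B. ∎

## 6 Strengths and weaknesses of RouletteTS and RaceTS

**The price of an unknown shape.** RouletteTS has the better bound when proofs are large and the policy is good. RaceTS has the better bound when $v_n$ is very small. Interleaving them gives the smaller of the two bounds within a factor 2. One might hope for a single bound $\mathrm{poly}(n)/v_n$, perhaps with logarithmic factors as for LubyTS. No algorithm has such a bound.

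**Theorem 6.** The following statements hold even for uniform policies and actions with at most two subgoals.

(i) There is a constant $C$ such that, for every large enough $n$, there is a $v>0$ for which every randomized algorithm TS has a problem with
$$v_n\ge v\qquad\text{and}\qquad\mathbb E[N(\mathrm{TS})]\ \ge\ \frac{\Phi(n)}{n^C\,v}.$$

(ii) For every integer $c\ge1$ there is a $c'>0$ such that no algorithm guarantees $\mathbb E[N]=O\big(n^c\,2^{c'\sqrt{\log(1/v_n)}}/v_n\big)$.

Appendix A contains the proof. Theorems 5 and 6 show that the best possible factor in front of $1/v_n$ is $\Phi(n)\,n^{\pm O(1)}$. To the same precision, this is the size of the smallest rooted tree that contains all rooted trees with $n$ nodes (Gol'dberg and Livshits, 1968; Chung et al., 1981). Our proofs do not use that fact.

**Comparison with tuned restarts.** Luby et al. (1993) compete with the best restarting strategy for a single program. A recursive program can also be restarted at each of its calls.

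A *nested schedule* assigns to each goal $g$ a fixed sequence of positive integers $\tau_g(1),\tau_g(2),\dots$. The $i$-th expansion spent on $g$ goes to attempt number $\tau_g(i)$. An attempt samples an action from $\pi$, and then runs fresh copies of the schedules of its subgoals, one after the other. The first attempt to finish provides the proof of $g$. This covers restarts with arbitrary cutoffs, as well as suspending and resuming attempts. Each sequence may be tuned with full knowledge of the problem.

**Theorem 7.** The probability that a nested schedule for $g$ returns a proof of size at most $n$ within $t$ expansions is at most $t\,n\,v_n(g)$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $t_j$ be the number of times attempt $j$ occurs among $\tau_g(1),\dots,\tau_g(t)$. Condition on the action $a$ of this attempt, and let $v:=v_n(g,a)$. By a union bound, it suffices to show that the attempt returns a proof of size at most $n$ within $t_j$ expansions with probability at most $t_jnv$. This is clear if $a$ is closing, or if it has $m\ge n$ subgoals.

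Otherwise there are integers $u_i\ge0$ with $\sum_i(u_i+1)=n$ and $v_{u_i}(g_i)\le v$ for all $i$. To find them, start from $u_i=0$. As long as $\sum_i(u_i+1)\le n-1$, equation (1) provides an $i$ with $v_{u_i+1}(g_i)\le v$, and we increment that $u_i$.

In a proof of size at most $n$, the subproof of some $g_i$ has size at most $u_i$. By the induction hypothesis, the probability is at most $\sum_it_ju_iv\le t_jnv$. ∎

Suppose that some nested schedule finds a proof of size at most $n$ within $t$ expansions with probability at least $1/2$. Then $v_n\ge1/(2tn)$. For fixed $k$, and without any tuning, RouletteTS$(k)$ therefore takes
$$O\big(n^{4k+6}\,t^{1+1/k}\big)$$
expected expansions. In particular, if a nested schedule has expected time $\ell$, Markov's inequality allows $n=t=\lceil2\ell\rceil$, and RouletteTS$(1)$ takes $O(\ell^{12})$ expansions.

A polynomial loss against nested schedules cannot be avoided. Give each goal $m$ equally likely actions with one subgoal each. For a hidden pair $(d,a)$ with $0\le d<m$, make action $a$ closing at every goal of depth $d$. A schedule that restarts after every expansion at depth $d$, and nowhere else, has $\ell<2m$. An expansion tests only one of the $m^2$ pairs, so every algorithm needs at least $m^2/2\ge\ell^2/8$ expected expansions for some pair.

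## 7 Conclusions and future works

A policy that wins against a best-responding opponent with probability $v_n$ can be turned into a complete proof, at a cost that is polynomial in $n$ and almost linear in $1/v_n$. An exactly linear dependence is also possible, and its optimal price is $\Phi(n)$ up to polynomial factors. These guarantees require only samples from the policy, and they hold whatever lies below the wrong actions.

Two gaps remain. With a fixed polynomial in $n$, the extra factor is at least $2^{\Omega(\sqrt{\log(1/v_n)})}$, while Theorem 3 with the best $k$ gives $2^{O(\sqrt{\log n\,\log(1/v_n)})}$. Against tuned restarts, the optimal exponent lies between 2 and 12. We have not optimized the exponents or run experiments. The hard problems of Theorem 6 use very large action sets, and it would be useful to know how much smaller the price is when there are few actions.

## Appendix A. A lower bound for all search algorithms

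We hide the set $P$ of heights at which the likely proofs split into two large parts. Theorem 6 follows from a more general statement.

**Theorem 8.** Let $\mathcal P$ be a family of $K\ge2$ subsets of $\{1,\dots,h\}$, each with $\sigma$ elements. Let $v:=K^{-h}/2$, and suppose that
$$n\ \ge\ 2\sum_{m=0}^h2^{|\{m'\in P\,:\,m'>m\}|}\qquad\text{for all }P\in\mathcal P.\tag{3}$$
Then every randomized algorithm TS has a problem, with a uniform policy and at most two subgoals per action, such that
$$v_n\ge v\qquad\text{and}\qquad\mathbb E[N(\mathrm{TS})]\ \ge\ \frac K{2^{\sigma+5}\,v}.$$

*Proof of Theorems 6 and 8.* We start from a tree with no proof. The root has height $h$, and every subgoal has height one less than its parent. Every goal has $M$ equally likely actions, where $M$ is large. At height $m\ge1$, each action has two subgoals, and we call it a *fork* of height $m$. At heights $m\le0$, each action has one subgoal.

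Draw $P=\{m_1>\dots>m_\sigma\}$ uniformly from $\mathcal P$, and set $m_0:=h+1$. Given $P$, draw the following marks independently.

- Each fork has one *easy* subgoal, chosen uniformly among its two subgoals.
- Each action at either subgoal of a fork of height $m$ *rings* with probability $K^{-m}$.
- Each fork of height $m_i$ is *lucky* with probability $K^{m_i-m_{i-1}}$.
- Each action at height 0 is *lucky* with probability $K^{1-m_\sigma}$.

A goal is *live* if two conditions hold on its path from the root. Every fork with height in $P$ is lucky, and at every other fork the path takes the subgoal that is not easy.

An *exit* is a ringing action at an easy goal. A *jackpot* is a lucky action at a live goal of height 0. The random problem is obtained by making all exits and jackpots closing.

By Lemma 9 below, $v_n\ge v$ with probability at least $3/4$. By Lemma 10, $N(\mathrm{TS})>T:=K^{h+1}/2^{\sigma+3}$ with probability at least $3/4$. Both events hold with probability at least $1/2$. Hence some problem has $v_n\ge v$ and $\mathbb E[N(\mathrm{TS})]\ge T/2$, which proves Theorem 8.

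For Theorem 6(i), let $h=2^\sigma$, and let each $m_i$ range over the integers in $(2^{\sigma-i},2^{\sigma-i+1}]$. Then $K=2^{\sigma(\sigma-1)/2}$. Each of these $\sigma$ intervals contributes at most $2^\sigma$ to the sum in (3), and so does each of the heights 0 and 1. So (3) holds if $n\ge(\sigma+2)2^{\sigma+1}$. With $\lambda:=\log n$, the largest such $\sigma$ is $\lambda-\log\lambda-O(1)$. Therefore
$$\log\frac K{2^{\sigma+5}}\ \ge\ \frac{\lambda^2}2-\lambda\log\lambda-O(\lambda)\ =\ \log\Phi(n)-O(\log n).$$

For Theorem 6(ii), let $B=2^{c+2}$ and $h=B\sigma$. Divide $\{1,\dots,h\}$ into $\sigma$ blocks of $B$ consecutive heights, and let $P$ contain one height from each block. Then $K=B^\sigma$, and (3) holds for $n=6B2^\sigma$. For fixed $c$ and $\sigma\to\infty$, we have $K/2^{\sigma+5}=\Omega(n^c2^\sigma)$ and $\log(1/v)=1+B\sigma^2\log B$. Any $0<c'<1/\sqrt{B\log B}$ gives the claim. ∎

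**Lemma 9.** If $M$ is large enough, then $v_n\ge K^{-h}/2$ with probability at least $3/4$.

*Proof.* Since $\mathcal P$ is finite, we may fix $P$. Let $n_0:=1$. For $m\ge1$, let $n_m:=2n_{m-1}+1$ if $m\in P$, and $n_m:=n_{m-1}+2$ otherwise. By (3), $n_h\le n$.

With $m_{\sigma+1}:=0$, define $u_m:=K^{1-m_i}$ for $m_{i+1}\le m<m_i$ and $0\le i\le\sigma$. Then $u_m\le K^{-m}$ and $u_h=K^{-h}$.

We show by induction on $m$ that a live goal $g$ of height $m$ satisfies $v_{n_m}(g)\ge u_m-o(1)$ with probability $1-o(1)$ as $M\to\infty$. Exits at $g$ itself can only increase its value, so we ignore them. Then $v_{n_m}(g)$ is the average of $M$ independent and identically distributed action values in $[0,1]$. By Chebyshev's inequality, it suffices to show that their mean is at least $u_m-o(1)$.

- If $m=0$, an action is a jackpot with probability $u_0$.
- If $m\ge1$ and $m\notin P$, give size 1 to the easy subgoal. Its exits give it a value of at least $K^{-m}-o(1)$ with probability $1-o(1)$. The other subgoal is live and receives size $n_{m-1}$. The claim follows from $u_{m-1}=u_m\le K^{-m}$.
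- If $m=m_i$, both subgoals are live with probability $K^{m_i-m_{i-1}}$, and each receives size $n_{m-1}$. The claim follows from $K^{m_i-m_{i-1}}u_{m-1}=u_m$.

The root is live, so the case $m=h$ proves the lemma. ∎

**Lemma 10.** For every algorithm and every $T\ge0$, we have $\Pr(N\le T)\le T\,2^{\sigma+1}K^{-h-1}$.

*Proof.* We may fix the random bits of the algorithm and assume that it never repeats an expansion.

Every proof contains a jackpot. Indeed, follow the proof from the root, always avoiding the easy subgoal. This path meets no exit, so it must end in a jackpot.

Now run the algorithm on the *null problem*, in which only the exits are closing. The real run and the null run agree until a jackpot is expanded. It therefore suffices to bound the probability that the null run expands a jackpot within $T$ steps.

After each expansion of the null run, record whether the action rings. If it does, also record which subgoal of the parent fork is easy, and call that fork *exposed*. Let $H_t$ be the record before step $t$. It determines everything the algorithm has seen, and hence its $t$-th expansion.

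The record is obtained by adaptively reading independent marks, and it involves neither $P$ nor the lucky marks. Given $H_t$, these therefore keep their original joint distribution. Independently of them, the easy sides of the unexposed forks are still independent and uniform, and the $t$-th action rings with its original probability.

We define two events for each step $t$.

Suppose that step $t$ expands an action at height 0, and let $U$ be the set of heights of the forks on its path that are unexposed in $H_t$. Let $A_t$ be the event that this action is a jackpot and $P\subseteq U$. For a fixed $P\subseteq U$, the $\sigma$ forks with heights in $P$ and the action itself must all be lucky. This has probability
$$K^{1-m_\sigma}\prod_{i=1}^\sigma K^{m_i-m_{i-1}}=K^{-h}.$$
The path must also avoid the easy subgoal at every height in $U\setminus P$, which has probability $2^{\sigma-|U|}$. At most $2^{|U|}$ of the $K$ members of $\mathcal P$ are subsets of $U$. Hence
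$$\Pr(A_t\mid H_t)\ \le\ \frac{2^{|U|}}K\,2^{\sigma-|U|}K^{-h}\ =\ 2^\sigma K^{-h-1}.$$

Let $B_t$ be the event that the $t$-th action rings, that its parent fork has a height $m_i\in P$, and that the forks of heights $m_1,\dots,m_i$ on its path are all lucky. Given $H_t$ and $P$, at most one index $i$ is possible, and
$$\Pr(B_t\mid H_t,P)\ \le\ K^{-m_i}K^{m_i-m_0}\ =\ K^{-h-1}.$$

Finally, suppose that step $t$ expands a jackpot. If $P\subseteq U$, then $A_t$ holds. Otherwise, a fork on its path with height in $P$ was exposed at an earlier step $t'$. All such forks on the path are lucky, so $B_{t'}$ holds. A union bound over the steps up to $T$ gives $\Pr(N\le T)\le T(2^\sigma+1)K^{-h-1}$. ∎

## Appendix B. Growth of the cost of RaceTS

**Lemma 11.** For $n\ge2$, we have $F(n)\le n^{O(1)}\Phi(n)$.

*Proof.* Let $\lambda:=\log n$ and $\mu:=\log(4n/\lambda)=\lambda-\log\lambda+2$. Since $1/j!\le e^\lambda\lambda^{-j}$,
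$$F(n)\ \le\ n\sum_{j\ge0}\frac{(4n)^j}{j!}\,2^{-j^2/2}\ \le\ ne^\lambda\sum_{j\ge0}2^{j\mu-j^2/2}\ =\ ne^\lambda\,2^{\mu^2/2}\sum_{j\ge0}2^{-(j-\mu)^2/2}.$$
The last sum is bounded by an absolute constant. Also $e^\lambda\le n^2$, and $\mu^2/2=\lambda^2/2-\lambda\log\lambda+O(\lambda)=\log\Phi(n)+O(\log n)$. ∎
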